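\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\market}{{\sc Market}}

\begin{document}

\title{Bounded Delay Scheduling with Arbitrary Packet Dependencies: Tight Randomized Bounds for Uniform Slack $d\ge(1+\varepsilon)k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of a video frame depends on which of its packets meet their deadlines. The receiver may need all of them, or enough of them to decode an erasure code, or it may obtain partial quality from a subset. We study goodput maximization when this value is an arbitrary monotone function of the delivered packets. The $k$ packets of a frame arrive in order, every packet has slack $d$, and at most $b$ packets arrive per slot. The scheduler knows the function and these parameters, and the adversary is oblivious.

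For every such function and every $d\ge(1+\varepsilon)k$, we show that the optimal randomized competitive ratio equals the value of a purchase game played with a single frame, up to a factor depending only on $\varepsilon$. We then evaluate the game. In this range of $d$ the ratio is $\Theta(\sqrt b)$ when all $k\ge2$ packets are needed, and $\Theta(\sqrt{b\log(2+\min\{r,b\})})$ for Reed--Solomon codes of rate above $1/2$ with $r$ parity packets. The worst function on $k\ge2$ packets has ratio $\Theta(\min\{b,\sqrt{bk}\})$, and interleaved parity checks are already this hard. The condition on the slack is nearly necessary: if $d\le(1-\varepsilon)k$ and $b\ge3+4/\varepsilon$, then uncoded frames have ratio $\Omega(\sqrt{\varepsilon k})$.
\end{abstract}

\section{Introduction}

Live video reaches a router as a stream of packets, but the receiver consumes frames, and a late packet is as good as lost. A congested router therefore takes a risk with each packet it forwards. The slot is wasted if later congestion prevents the frame from being decoded.

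Markovitch and Scalosub~\cite{MS} formalized this problem for frames that need all of their $k$ packets. For fixed $k$, slack $d\ge k$ and bursts of size $b\ge2d$, they showed that the best deterministic competitive ratio is $\Theta(b^{k-1})$. They asked how much randomization can help, and what role the quotient $d/k$ plays.

Multimedia traffic usually has richer dependencies. Forward error correction makes several subsets of a frame sufficient, and layered and predictive coding give different subsets different values. The scheduler must then choose which packets to forward within each frame, and it competes against a solution that makes this choice with hindsight. We give one reduction that covers all these forms of dependency and, when the slack is large enough, loses only a constant factor for each of them.

\subsection{System Model}

We use the $d$-uniform model of~\cite{MS} with a more general objective. Time is slotted. A frame $f$ consists of packets $p^f_1,\dots,p^f_k$, all of which eventually arrive, at times $a(p^f_1)\le\dots\le a(p^f_k)$. A packet carries its index and the identity of its frame. Different frames may be interleaved arbitrarily, and at most $b$ packets arrive in a slot. After the arrivals of a slot, the scheduler may deliver one packet. Packet $p$ can be delivered only in slots $a(p),\dots,a(p)+d$. Buffer space is unlimited.

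Let $[k]=\{1,\dots,k\}$. A \emph{decoding rule} is a monotone function $v:2^{[k]}\to[0,1]$ with $v(\emptyset)=0$ and $v([k])=1$. A frame is worth $v(S)$, where $S$ is the set of indices of its delivered packets, and the \emph{goodput} is the total worth of all frames. The problem of~\cite{MS} has the \emph{all-or-nothing} rule, where $v(S)=0$ for $S\ne[k]$. The \emph{decoding size} of $v$ is the least integer $s$ such that $v(S)=1$ whenever $|S|\ge s$. Thus $1\le s\le k$.

An online algorithm knows $v$, $b$ and $d$. It is \emph{$\rho$-competitive} if $\OPT\le\rho\,\E[\ALG]$ for every finite arrival sequence fixed in advance, where $\ALG$ is its goodput and $\OPT$ is the offline optimum. Let $R(v,b,d)$ be the infimum of $\rho$ over randomized algorithms. Our lower bounds also hold if an additive constant is allowed. Logarithms are binary, $x^+=\max\{x,0\}$, and $0<\varepsilon\le1$.

\subsection{Our Contribution}

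We define a number $\Gamma(v,b)$ through a game that has one frame, no queue and no deadlines. Our main result is that for every rule $v$, every $b$ and every $d\ge s$,
\begin{equation}\label{eq:main}
\frac{\Gamma(v,b)}{16}\le R(v,b,d)\le O\!\left(\Big(\frac{d}{d-s+1}\Big)^{3}\right)\Gamma(v,b).
\end{equation}
The hidden constant is absolute. So for $d\ge(1+\varepsilon)s$, and in particular for $d\ge(1+\varepsilon)k$, the game determines the competitive ratio of each individual rule up to a factor $O(\varepsilon^{-3})$.

Table~\ref{tab} lists what we obtain by evaluating the game. The second row answers the randomization question of~\cite{MS} for $d\ge(1+\varepsilon)k$: the exponential dependence on $k$ disappears entirely. The rows on codes show that the form of the redundancy matters. Take $r$ parity packets, at least $2r$ data packets, and $b\ge r\ge2$. One maximum distance separable (MDS) codeword, such as a Reed--Solomon codeword, gives ratio $\Theta(\sqrt{b\log r})$. Spending the same redundancy on $r$ interleaved parity checks gives $\Theta(\sqrt{br})$.

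\begin{table}[t]
\caption{The randomized competitive ratio for $k\ge2$ and $d\ge(1+\varepsilon)s$. Constants depend only on $\varepsilon$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{4.0cm}l}
\hline
Decoding rule & Ratio\\
\hline
Submodular & $\Theta(1)$\\
All-or-nothing & $\Theta(\sqrt b)$\\
Supermodular & $O(\sqrt b)$\\
MDS, $m\ge2$ data packets and $1\le r\le m$ parity packets & $\Theta(\sqrt{b\log(2+\min\{r,b\})})$\\
$n$ interleaved parity checks, each on $m\ge2$ data packets & $\Theta(\min\{b,\sqrt{bn}\})$\\
Linear code, Singleton defect $g$ & $O(\sqrt{b(g+\log k)})$\\
Worst rule on $k$ packets & $\Theta(\min\{b,\sqrt{bk}\})$\\
\hline
\end{tabular}
\end{table}

We also show that $d/k=1$ is a threshold for all-or-nothing frames. Fix $\varepsilon$ and $b\ge3+4/\varepsilon$. The ratio is bounded independently of $k$ when $d\ge(1+\varepsilon)k$, and is $\Omega(\sqrt{\varepsilon k})$ when $d\le(1-\varepsilon)k$. We do not determine the ratio at the critical point $d=(1+o(1))k$, and we have not optimized constants.

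\subsection{Previous Work}

Competitive analysis of packet dependencies began with bounded FIFO buffers~\cite{KPS}. Later work in that model treats order-respecting traffic~\cite{KKM} and aggregated streams~\cite{SML}. The deadline model used here is due to~\cite{MS}.

The closest randomized results concern links without a buffer. Emek et al.~\cite{Emek} showed that random frame priorities are $k\sqrt b$-competitive for the all-or-nothing rule, and gave instances on which this is optimal up to polylogarithmic factors. Fraigniaud et al.~\cite{Fra} extended that problem to packing programs whose constraints arrive online. Mansour, Patt-Shamir and Rawitz obtained an $O(k\sqrt b)$ bound for frames that tolerate some losses, with a refinement in terms of the tolerated fraction, and also studied the effect of buffers~\cite{MPR1}. In~\cite{MPR2} they introduced frames with an arbitrary family of sufficient subsets, which are our $0/1$-valued rules, on bounded-capacity links. We know of no earlier bounds that match for every rule, or that give the ratio of an erasure code under deadlines.

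Several of our tools have precedents. Charging the optimum to payments and utilities is the online primal-dual method~\cite{BN}. It has yielded optimal ratios objective by objective in other allocation problems~\cite{DJ,HK}. Reductions to a single buyer or a single packet are known for stochastic inputs~\cite{Alaei,SK}. The balance of two estimates that produces $\sqrt b$ appears in~\cite{Emek}. Our treatment of small batches adapts the sorting and second-moment argument of Chekuri, Quanrud and Torres~\cite{CQT}, whose offline threshold at width one is analogous to ours at $d=k$. The bound for small slack embeds an online independent set instance, in the spirit of~\cite{BFL}.

\section{The Single-Frame Settings}
\label{sec:game}

\subsection{The Purchase Game}

An adversary fixes prices $y\in[0,\infty)^k$. A randomized \emph{buyer} sees $y_1,\dots,y_k$ in order, and on seeing $y_j$ decides irrevocably whether to buy packet $j$. Formally, a buyer assigns to each prefix $(y_1,\dots,y_j)$ a distribution on subsets of $[j]$, whose restriction to $[j-1]$ is the distribution assigned to $(y_1,\dots,y_{j-1})$.

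Let $B(y)$ be the random set bought, and let $x_j(y)=\Pr[j\in B(y)]$. This probability depends only on $y_1,\dots,y_j$. Writing $y(S)=\sum_{j\in S}y_j$, define
\begin{align*}
\val(y)&=\E[v(B(y))],\\
\pay(y)&=\textstyle\sum_{j}y_j\,(x_j(y)-1/b)^+,\\
u(y)&=\textstyle\max_{S\subseteq[k]}\,(v(S)-y(S)).
\end{align*}
Here $u(y)\in[0,1]$ is the best utility in hindsight. The first $1/b$ of each purchase probability is free, because a link can always carry a $1/b$ fraction of its traffic. A buyer is \emph{$C$-good} if
\begin{equation}\label{eq:good}
\pay(y)+u(y)\le C\cdot\val(y)\qquad\text{for all }y,
\end{equation}
and $\Gamma(v,b)$ is the infimum of the $C$ for which a $C$-good buyer exists. Taking $y=0$ shows that $\Gamma\ge1$. Buying everything with probability $1/b$, and nothing otherwise, shows that $\Gamma\le b$.

The rest of this section evaluates $\Gamma$. The proof of~\eqref{eq:main} in Section~\ref{sec:online} uses only the definition.

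\subsection{General Decoding Rules}

Given a $C$-good buyer, call a packet \emph{blocked} if its price is $Cb$. Since $\pay(y)\le C$, a blocked packet is bought with probability at most $2/b$.

\begin{lemma}\label{lem:basic}
If $v$ is $0/1$-valued and some minimal set $T$ with $v(T)=1$ has $|T|\ge2$, then $\Gamma\ge\frac14\sqrt{b/k}$. For the all-or-nothing rule with $k\ge2$ we have $\Gamma\ge\frac14\sqrt b$.
\end{lemma}
\begin{IEEEproof}
Take a $C$-good buyer and let $j=\min T$. Let both $y$ and $y'$ give packet $j$ price $1/2$ and block the packets outside $T$. The packets of $T\setminus\{j\}$ have price $0$ in $y$ and are blocked in $y'$. Then $x_j(y)=x_j(y')$; call this value $x$.

With $\eta=2k/b$ we have $\val(y')\le\eta$ and $\val(y)\le x+\eta$. For the all-or-nothing rule both hold with $\eta=2/b$. Applying~\eqref{eq:good} to $y'$ gives $x\le1/b+2C\eta$, so $x+\eta\le4C\eta$. Applying it to $y$ gives $1/2\le u(y)\le4C^2\eta$.
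\end{IEEEproof}

Upper bounds follow from buyers with a bounded budget.

\begin{lemma}\label{lem:budget}
Let $\gamma\ge1$. If a deterministic buyer satisfies $y(B(y))\le\gamma$ and $v(B(y))\ge u(y)$ for all $y$, then $\Gamma\le2\sqrt{\gamma b}$.
\end{lemma}
\begin{IEEEproof}
Buy everything with probability $1/(2b)$, follow the given buyer with probability $\theta=1/(2\sqrt{\gamma b})$, and otherwise buy nothing. Then $\pay(y)\le\theta\gamma\le\sqrt{\gamma/b}$, while $2\sqrt{\gamma b}\cdot\val(y)\ge\sqrt{\gamma/b}+u(y)$.
\end{IEEEproof}

A rule is \emph{supermodular} if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$, and \emph{submodular} if the reverse inequality always holds. Every rule $v(S)=\sum_i w_i\mathbf 1[D_i\subseteq S]$ with $w_i\ge0$ is supermodular. This covers layered video. It also covers a group of pictures, regarded as one frame, with any reference structure.

\begin{theorem}\label{thm:rules}
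Let $v$ be a decoding rule.
\begin{enumerate}
\item If $v$ is submodular, then $\Gamma\le2$.
\item If $v$ is supermodular, then $\Gamma\le2\sqrt b$.
\item If $g\ge0$ is an integer such that $v(S)\ge v(T)$ whenever $|S|\ge|T|+g$, then $\Gamma\le2\sqrt{b(1+2g+2\lceil\log k\rceil)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(1) This is the usual greedy argument~\cite{LLN}. Buy $j$ if its marginal value is at least $y_j$. The resulting set $B$ has $\pay(y)\le y(B)\le v(B)$. Submodularity gives $v(S)\le v(B)+y(S\setminus B)$ for every $S$, so $u(y)\le v(B)$.

(2) Let $\phi_j(S)=v(S)-y(S\cap[j])$. We build sets $[k]=T_0\supseteq T_1\supseteq\dots\supseteq T_k$ online, with $T_j$ maximizing $\phi_j$, by the monotonicity argument of Topkis~\cite{Top}. If $S$ maximizes $\phi_j$ and $T=T_{j-1}$, then
\begin{align*}
\phi_j(S\cap T)-\phi_j(S)&\ge\phi_j(T)-\phi_j(S\cup T)\\
&\ge\phi_{j-1}(T)-\phi_{j-1}(S\cup T)\ge0,
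\end{align*}
so we may take $T_j=S\cap T$. Buy $j$ if and only if $j\in T_j$. The set bought contains $T_k$, so its value is at least $u(y)$. The numbers $\max\phi_j$ are nonincreasing and lie in $[0,1]$. If $j$ is bought, then $\max\phi_j=\phi_{j-1}(T_j)-y_j\le\max\phi_{j-1}-y_j$. Hence the buyer spends at most $1$, and Lemma~\ref{lem:budget} applies.

(3) Let $\ell=\lceil\log k\rceil$. Buy every packet of price at most $2^{-\ell}$. For $0\le i<\ell$, buy the first $2^{i+1}+g$ packets with price in $(2^{-i-1},2^{-i}]$. The set $B$ so bought costs at most $1+2\ell+2g$. A set $O$ attaining $u(y)$ has $y(O)\le1$, so it has fewer than $2^{i+1}$ packets in class $i$ and none of price above $1$. If no quota is filled, then $B\supseteq O$. Otherwise $B$ has at least as many packets as $O$ in every price range and at least $g$ more in one, so $|B|\ge|O|+g$. In both cases $v(B)\ge v(O)\ge u(y)$, and Lemma~\ref{lem:budget} applies.
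\end{IEEEproof}

Part (3) applies to every rule with $g=k$, so $\Gamma=O(\sqrt{bk})$ always. For a linear code of dimension $m$ and minimum distance $\Delta$, let $v(S)=1$ if the coordinates in $S$ determine the codeword and $v(S)=0$ otherwise. Decoding needs at least $m$ packets, and any $k-\Delta+1$ suffice. So part (3) applies with the \emph{Singleton defect} $g=k-m+1-\Delta$.

\subsection{Erasure Codes}

Consider $n$ interleaved MDS codewords, each with $m$ data and $r$ parity packets. Thus $k=n(m+r)$, and packet $j$ belongs to codeword $j\bmod n$. The frame is worth $1$ if at least $m$ packets of every codeword are delivered, and $0$ otherwise. The decoding size is $k-r$. The case $n=1$ is a single MDS code, and $r=1$ gives interleaved parity checks.

\begin{theorem}\label{thm:codes}
Let $n,r\ge1$ and $m\ge2$. Put $\beta=bm/(m+r)$, $M=\min\{m,r\}$ and $L=\log(2+\min\{M,\beta/n\})$. Then, with absolute constants,
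\[
\Gamma=\Theta\big(1+\min\{\beta,\sqrt{\beta nL}\}\big).
\]
\end{theorem}

Both directions use the elementary bounds $\beta\le bM/r\le2\beta$.

\begin{IEEEproof}[Proof of the upper bound]
The \emph{blind} buyer buys a uniformly random $m$-subset of every codeword. It always decodes, and buys each packet with probability $\beta/b$. Running it with probability $\min\{1,1/\beta\}$ incurs no payment, so $\Gamma\le\max\{1,\beta\}$. It remains to show $\Gamma\le6\sqrt{\beta nL}$ for $\beta\ge1$.

Let $\theta=1/(2\sqrt{\beta nL})$, $h=\lceil2b\theta\rceil$ and $t=\lfloor r/h\rfloor+1$. Call a packet \emph{cheap} if its price is at most $1/M$. The \emph{quota} buyer treats each codeword separately, as follows.
\begin{enumerate}
\item[(a)] Buy a cheap packet if the total price of the cheap packets bought under this rule stays at most $2$.
\item[(b)] For each $i\ge0$, buy the first $2^{i+1}t$ non-cheap packets with price in $(2^{-i-1}/t,\,2^{-i}/t]$.
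\item[(c)] Among the packets not bought by (a) or (b), buy every $h$-th one, starting at a uniformly random offset in $[h]$.
\end{enumerate}

We claim that this buyer decodes whenever $u(y)>0$. In that case each codeword has a set $O$ of $m$ packets with $y(O)<1$. If $M=r$, the cheap packets of the codeword cost at most $1+r/M=2$ together, and (a) buys them all. If $M=m$, then (a) buys at least the first $m$ of them, or all if there are fewer. Either way it buys at least as many cheap packets as $O$ contains. Rule (b) does the same in each of its classes. At most $t-1$ packets of $O$ cost more than $1/t$. So (a) and (b) buy at least $m-\lfloor r/h\rfloor$ packets. If they buy fewer than $m$, they decline more than $r$, and (c) buys at least $\lfloor r/h\rfloor$ more. This proves the claim.

Next, $M/t\le M$ and
\[
M/t\le Mh/r\le4\beta\theta+1\le2\sqrt{\beta/n}+1\le2+\beta/n.
\]
Hence $M/t\le2^L$. Class $i$ is empty unless $2^i<M/t$, so (b) uses at most $L+1$ classes, and it spends at most $2$ on each. Rules (a) and (b) therefore spend at most $2L+4\le6L$ per codeword.

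Run the blind buyer with probability $1/(2\beta)$ and the quota buyer with probability $\theta$, and otherwise buy nothing. The blind buyer and rule (c) each add at most $1/(2b)$ to any $x_j$. Thus $\pay(y)\le6\theta nL=3\sqrt{nL/\beta}$. By the claim, $\val(y)\ge1/(2\beta)+\theta u(y)$. So~\eqref{eq:good} holds with $C=6\sqrt{\beta nL}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound]
Take a $C$-good buyer. Put $a=\lceil24rC/b\rceil$, $a_i=4^{i-1}a$ and $A_i=a_1+\dots+a_i$, with $A_0=0$. Note that $A_{i-1}\le a_i/3$. Let $\ell$ be the largest integer with $A_\ell\le M'$, where $M'=\min\{\lfloor m/2\rfloor,r\}\ge M/3$. If $\ell=0$, then $24rC/b>M'$, so $C\ge\beta/72$ and we are done. Assume $\ell\ge1$.

\emph{Stage $i$} consists of packets $nA_{i-1}+1,\dots,nA_i$, which include $a_i$ packets of every codeword. Let $y^\circ$ give price $1/(2a_i)$ to each packet of stage $i$, for $i\le\ell$, and block all later packets. To decode, the buyer needs at least $m/2$ blocked packets of the first codeword. It buys at most $2(m+r)/b$ of them in expectation. By Markov's inequality $\val(y^\circ)\le4/\beta$, and so
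\begin{equation}\label{eq:junk}
\pay(y^\circ)\le4C/\beta.
\end{equation}

Fix a stage $i\le\ell$ and a codeword $w$. Let $X_{i,w}$ be the sum of $(x_j(y^\circ)-1/b)^+$ over the packets of $w$ in stage $i$. Define $y$ to agree with $y^\circ$ through stage $i$. After that stage, $m-a_i$ packets of $w$ have price $0$, the rest of $w$ is blocked, and all packets of the other codewords have price $0$. Since $A_i\le r$, at least $m$ packets of each codeword come after stage $i$. So $y$ is well defined and $u(y)\ge1/2$, which forces $\val(y)\ge1/(2C)$.

Let $U$ be the set of packets of $w$ that lie in stage $i$ or are blocked in $y$. Then $|U|\le r+a_i\le2r$, and decoding requires at least $a_i-A_{i-1}\ge2a_i/3$ packets of $U$. Purchase probabilities in stage $i$ are the same under $y$ and $y^\circ$. Therefore
\[
\frac{a_i}{3C}\le\E|B(y)\cap U|\le X_{i,w}+\frac{4r}{b}\le X_{i,w}+\frac{a_i}{6C}.
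\]
Summing over $i$ and $w$ gives $\pay(y^\circ)\ge\sum_{i,w}X_{i,w}/(2a_i)\ge n\ell/(12C)$. With~\eqref{eq:junk} we get $C^2\ge\beta n\ell/48$.

We may assume $C<\sqrt{\beta nL}$, and it remains to show $\ell=\Omega(L)$. Put $\xi=\min\{M,\beta/n\}$. Maximality of $\ell$ gives $4^{\ell+1}a>M$. Since $a\le\max\{1,48rC/b\}$,
\[
4^{\ell+1}>\min\Big\{M,\frac{\beta}{48C}\Big\}\ge\frac1{48}\sqrt{\frac{\xi}{\log(2+\xi)}}.
\]
Together with $\ell\ge1$, this gives $\ell=\Omega(\log(2+\xi))=\Omega(L)$.
\end{IEEEproof}

\section{The Online Settings}
\label{sec:online}

We now prove~\eqref{eq:main}. We first turn any scheduler into a buyer, and then any buyer into a scheduler.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every rule $v$, every $b$ and every $d\ge s$, we have $R(v,b,d)\ge\Gamma(v,b)/16$.
\end{theorem}
\begin{IEEEproof}
Take a scheduler that is $\rho$-competitive, possibly with an additive constant. For a buyer and a price vector $y$, put
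\[
\Phi_y=\pay(y)+u(y)-16\rho\,\val(y).
\]
Fix a finitely supported distribution $\mu$ on price vectors. We first construct buyers with $\E_\mu[\Phi_y]\le O(1/N)$ for arbitrarily large $N$. In this proof hidden constants may depend on everything except $N$.

For each $y$ fix a set $O(y)$ attaining $u(y)$. We may take $|O(y)|\le s$, since any $s$ packets have full value. Let $V=\E_\mu[v(O(y))]$. For a prefix $z=(z_1,\dots,z_j)$ of probability $\mu(z)>0$, define
\[
\alpha_z=\Pr_\mu[\,j\in O(y)\mid z\,],\qquad
G_z=\Big\lceil\frac{d}{\alpha_z+1/b}\Big\rceil\le db.
\]

\emph{The input.} There are $N$ frames, and each frame $f$ draws a label $y^f$ independently from $\mu$. The packets of index $j$ arrive in round $j$, for $j=1,\dots,k$. In this round we go through the prefixes $z$ of length $j$ in a fixed order. The frames whose labels begin with $z$ are cut, in order of identity, into groups of size $G_z$, the last of which may be smaller. Each group gets its own interval of $2d$ slots. Its packets arrive in the first $d$ of these slots, in order of identity and at most $b$ per slot.

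Every packet of a group expires within the group's interval, so no schedule delivers more than $2d$ of them. Any $d+1$ of them can be delivered in FIFO order. The input up to the end of round $j$ depends only on the first $j$ coordinates of the labels.

\emph{The optimum.} Mark each frame independently with probability $1/4$. A marked frame $f$ requests the packets in $O(y^f)$. In every group with at most $d+1$ requests, deliver all requested packets.

Fix a marked frame $f$, its label, and an index $j\in O(y^f)$. Condition on the length-$j$ prefixes of all labels, and let $z$ be that of $f$. Each other member of its round-$j$ group makes a request independently with probability $\alpha_z/4$. The number of these requests has mean and variance at most $(G_z-1)\alpha_z/4\le d/4$. By Chebyshev's inequality it exceeds $d$ with probability at most $4/(9d)$. As $|O(y^f)|\le d$, all requests of $f$ are served with probability at least $5/9$. Hence
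\begin{equation}\label{eq:opt}
\E[\OPT]\ge\tfrac14\cdot\tfrac59\,NV\ge NV/8.
\end{equation}

\emph{The buyer.} With probability $1/2$ the buyer buys nothing. Otherwise it picks a uniformly random frame $f$, samples the other $N-1$ labels, and uses the prices it is shown as the label of $f$. On seeing $y_j$ it simulates the scheduler through round $j$, and buys $j$ if $p^f_j$ is delivered. It stops buying if its prefix has probability zero. This buyer is online, since round $j$ does not depend on later coordinates.

When $y$ is drawn from $\mu$, the simulated input has the distribution above and $f$ is independent of it. By~\eqref{eq:opt},
\begin{equation}\label{eq:val}
\E_\mu[\val(y)]=\frac{\E[\ALG]}{2N}\ge\frac{V}{16\rho}-O(1/N).
\end{equation}
A prefix $z$ of length $j$ has at most $N\mu(z)/G_z+1$ groups in expectation, so
\[
\mu(z)x_j(z)\le\frac{2d}{2N}\Big(\frac{N\mu(z)}{G_z}+1\Big)
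\le\mu(z)\Big(\alpha_z+\frac1b\Big)+\frac dN.
\]
Thus $\mu(z)(x_j(z)-1/b)^+\le\mu(z)\alpha_z+d/N$. Multiplying by $z_j$ and summing over all prefixes of all lengths gives
\[
\E_\mu[\pay(y)]\le\E_\mu[y(O(y))]+O(1/N).
\]
Since $u(y)=v(O(y))-y(O(y))$, we get $\E_\mu[\pay(y)+u(y)]\le V+O(1/N)$. With~\eqref{eq:val}, this yields $\E_\mu[\Phi_y]\le O(1/N)$.

\emph{One buyer for all prices.} The set $\mathcal B$ of buyers is a closed convex subset of a product of finite-dimensional simplices, so it is compact in the product topology. Each $\Phi_y$ is continuous and convex on $\mathcal B$. Letting $N\to\infty$ gives $\min_{\mathcal B}\E_\mu[\Phi_y]\le0$. For any finite set $Y$ of price vectors, the minimax theorem~\cite{Sion} now gives
\[
\min_{\mathcal B}\max_{y\in Y}\Phi_y=\max_{\mu\text{ on }Y}\min_{\mathcal B}\E_\mu[\Phi_y]\le0.
\]
So the closed sets $\{\Phi_y\le0\}$ have the finite intersection property. By compactness they have a common point, which is a $16\rho$-good buyer.
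\end{IEEEproof}

The next bound shows that the game no longer describes the ratio when the slack is well below the frame size. In its proof, every frame can still be completed if served alone.

\begin{theorem}\label{thm:small}
Let $v$ be the all-or-nothing rule, let $w=\lfloor(k-d)/2\rfloor\ge1$, and let $b\ge2+\lceil d/w\rceil$. Then $R(v,b,d)\ge\lfloor\sqrt w\rfloor/2$. In particular, $R=\Omega(\sqrt{\varepsilon k})$ if $d\le(1-\varepsilon)k$ and $b\ge3+4/\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Let $K=\lfloor\sqrt w\rfloor$. There are $K$ groups of $K$ frames. In each group one frame, chosen uniformly and independently, is \emph{special}. Group by group, in a fixed order, each frame \emph{hosts} its own window of $w+d$ slots.

In the first $w$ slots of its window the host sends $w+d$ packets, spread as evenly as possible. The \emph{guests} of the window are the other frames of the host's group and the non-special frames of earlier groups. There are fewer than $w$ guests, and each sends one packet in a different one of the first $w$ slots. Bursts have size at most $2+\lceil d/w\rceil$. Each frame sends at most $w+d+K^2\le k$ packets in all the windows. The remaining packets arrive at the end, one per slot.

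A host can be served alone. Indeed, it sends at least one packet in each of the first $w$ slots, hence at most $t+d$ packets in the first $t$ slots, and FIFO meets every deadline. Doing so takes the whole window, so a host and one of its guests cannot both survive that window.

No window contains packets of two special frames, so $\OPT\ge K$. Of any two non-special frames, one is a guest of the other, so at most one non-special frame is completed. After the windows of group $i$, at most one frame of that group has lost no packet. The input so far is independent of which frame of group $i$ is special. So an online algorithm completes that special frame with probability at most $1/K$, and $\E[\ALG]\le2$. Independent repetitions rule out an additive constant.

For the last assertion we may assume $\varepsilon k\ge2$. Then $w\ge\varepsilon k/4$ and $d/w\le4/\varepsilon$.
\end{IEEEproof}

\subsection{The Market Algorithm}

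Let $d\ge s$ and fix a $C$-good buyer. We may assume it never buys more than $s$ packets, since stopping at that point preserves $\val$ and cannot increase $\pay$. Let $v_{\min}$ be the least positive value of $v$, and set
\begin{gather*}
c=\Big\lfloor\frac{d-s}{2}\Big\rfloor+1,\qquad \lambda=\frac dc,\qquad h=\Big\lceil\frac{2s}{c}\Big\rceil,\\
q=\frac1{768\lambda^3},\qquad\delta=\frac{v_{\min}}{2k}.
\end{gather*}
Then $1\le\lambda\le2d/(d-s+1)$ and $h+1\le4\lambda$.

Algorithm \market\ divides time into \emph{epochs} of $c$ slots. It prices the packets of each epoch so that the expected purchases are $O(d)$. A random sample of the frames then buys at these prices, and an admission step prevents overflow.

Prices are taken from $\pi_0=0$ and $\pi_t=2^{t-1}\delta$ for $t\ge1$. Consider an epoch, and let $J_f$ be the indices of the packets of $f$ that arrive in it. All smaller indices of $f$ already have prices. The \emph{demand} of $f$ at price $\pi$ is
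\[
D_f(\pi)=\sum_{j\in J_f}(x_j-1/b)^+,
\]
where $x_j$ is evaluated at the earlier prices of $f$ followed by price $\pi$ on all of $J_f$. We have $0\le D_f(\pi)\le s$, and $\pi D_f(\pi)\le C$ by~\eqref{eq:good}. So the demand tends to zero as the price grows, although it need not be monotone.

Each frame is \emph{active} independently with probability $q$, decided at its first packet. Each active frame runs an independent copy of the buyer. Algorithm~\ref{alg} fills a FIFO queue, and in every slot the head of this queue is delivered.

\begin{algorithm}
\caption{\market: in the last slot of each epoch, between arrival and delivery}
\label{alg}
\begin{algorithmic}[1]
\State $F\gets$ all frames, active or not, with a packet in the epoch
\State $t\gets$ the least index with $\sum_{f\in F}D_f(\pi_t)\le4d$
\If{$t=0$}
\State give every frame of $F$ price $0$
\Else
\State give every frame of $F$ price $\pi_{t-1}$
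\State raise the frames to $\pi_t$ one by one in a fixed order, and stop just before the total demand would become at most $4d$
\EndIf
\State show the buyer of each active $f\in F$ its price for each packet of $J_f$; the packets it buys, if any, form a \emph{batch}
\State call a batch \emph{small} if its size is at most $c/4$, and \emph{large} otherwise
\State admit a small batch of size $\sigma$ if the batches of this epoch of size at most $\sigma$ have total size at most $c/2$
\State admit a large batch if no other frame has a large batch, admitted or not, in this epoch or the preceding $h$ epochs
\State append the admitted packets to the queue, and drop the other packets of the epoch
\end{algorithmic}
\end{algorithm}

Let $y^f$ be the price vector that frame $f$ eventually receives. Prices are computed from probabilities and not from actual purchases. Hence $y^f$ depends only on the input.

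\begin{lemma}\label{lem:deadline}
Every admitted packet is delivered by its deadline.
\end{lemma}
\begin{IEEEproof}
Let $e_i$ be the number of packets admitted in epoch $i$, and let $Q_i$ be the queue length just after they are appended. Then $Q_i=(Q_{i-1}-c)^++e_i$, so for some $\ell\ge0$,
\[
Q_i=e_{i-\ell}+\dots+e_i-\ell c.
\]
The admitted small batches of an epoch have total size at most $c/2$, by the test passed by the largest of them. Admitted large batches of different frames are more than $h$ epochs apart. So at most $1+\ell/h$ frames have such a batch in these $\ell+1$ epochs, and their large batches hold at most $s(1+\ell/h)\le s+\ell c/2$ packets. It follows that $Q_i\le s+c/2$.

A packet waits at most $c-1$ slots to enter the queue and at most $Q_i-1$ slots in it. Its delay is thus at most $s+2(c-1)\le d$.
\end{IEEEproof}

The next lemma shows that the prices limit the load, and that the buyers' payments cover the price of an optimal solution.

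\begin{lemma}\label{lem:prices}
In every epoch, $\sum_f\sum_{j\in J_f}x_j(y^f)\le6d$. Moreover, $\sum_f\val(y^f)\ge\OPT/(2C)$.
\end{lemma}
\begin{IEEEproof}
If $t=0$, the total demand is at most $4d$. If $t\ge1$, it starts above $4d$ and would be at most $4d$ after all the raises. One raise changes it by at most $s\le d$, so the final demand lies in $(4d,5d]$. At most $bc$ packets arrive in the epoch, so the purchase probabilities sum to at most $5d+c\le6d$.

Let $O_f$ be the indices of $f$ delivered by an optimal schedule, where we take $O_f=\emptyset$ if $v(O_f)=0$. Then $\sum_f|O_f|\le k\,\OPT/v_{\min}$. Suppose this schedule delivers $\nu$ of the packets that arrive in a given epoch. They can use only $c+d$ slots, so $\nu\le2d$. If $t=0$, they have price zero. Otherwise each has price at most $\pi_t\le2\pi_{t-1}+\delta$, so their total price is at most $4d\pi_{t-1}+\delta\nu$. In that case all prices in the epoch are at least $\pi_{t-1}$ and the demand exceeds $4d$, so the epoch contributes at least $4d\pi_{t-1}$ to $\sum_f\pay(y^f)$. Summing over epochs,
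\[
\sum_fy^f(O_f)\le\sum_f\pay(y^f)+\frac{\OPT}2.
\]
Finally, $v(O_f)\le u(y^f)+y^f(O_f)$, so by~\eqref{eq:good},
\begin{align*}
\OPT&\le\sum_f\big(u(y^f)+\pay(y^f)\big)+\frac{\OPT}2\\
&\le C\sum_f\val(y^f)+\frac{\OPT}2.
\end{align*}
\end{IEEEproof}

A frame may have batches in as many as $s$ epochs. We therefore need the probability of rejecting a batch to be proportional to its size.

\begin{lemma}\label{lem:admit}
Condition on a frame $f$ being active and on the set that it buys. With probability at least $1/2$, all its batches are admitted.
\end{lemma}
\begin{IEEEproof}
The prices are deterministic, so the conditioning does not affect the other frames, and their purchases are mutually independent. In a fixed epoch, let $\sigma_g$ be the batch size of frame $g\ne f$, or $0$ if it has no batch. By Lemma~\ref{lem:prices},
\[
\textstyle\sum_g\E[\sigma_g]\le6qd=6q\lambda c\le c/8.
\]

Suppose $f$ has a small batch of size $\sigma$ in this epoch, and let $Z=\sum_g\sigma_g\mathbf 1[\sigma_g\le\sigma]$. Rejection requires $Z>c/4$. We have $\E[Z]\le c/8$ and $\mathrm{Var}(Z)\le6q\lambda c\sigma$. By Chebyshev's inequality, the batch is rejected with probability at most $384q\lambda\sigma/c$.

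Suppose instead that the batch is large, so $\sigma>c/4$. By Markov's inequality, any given epoch contains a large batch of another frame with probability at most $24q\lambda$. The batch is thus rejected with probability at most
\[
24q\lambda(h+1)\le96q\lambda^2\le384q\lambda^2\sigma/c.
\]

The batch sizes of $f$ sum to at most $s\le\lambda c$. By a union bound, some batch is rejected with probability at most $384q\lambda^3=1/2$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For $d\ge s$ and any $C$-good buyer, \market\ is $3072\lambda^3C$-competitive.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:deadline} and~\ref{lem:admit}, frame $f$ contributes at least $(q/2)\val(y^f)$ in expectation. Lemma~\ref{lem:prices} then gives $\E[\ALG]\ge q\,\OPT/(4C)$.
\end{IEEEproof}

\begin{corollary}
Inequality~\eqref{eq:main} holds for all $d\ge s$. If $d\ge(1+\varepsilon)s$, then $\Gamma/16\le R\le O(\varepsilon^{-3})\,\Gamma$, and the bounds of Table~\ref{tab} hold.
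\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, and let $C$ tend to $\Gamma$. If $d\ge(1+\varepsilon)s$, then $\lambda\le2+2/\varepsilon$. The first six rows of the table, and the upper bound in the last, follow from Lemma~\ref{lem:basic}, Theorems~\ref{thm:rules} and~\ref{thm:codes}, and $1\le\Gamma\le b$.

For the lower bound in the last row, use the all-or-nothing rule if $k=2$. If $k\ge3$, use Theorem~\ref{thm:codes} with $m=2$, $r=1$ and $n=\lfloor k/3\rfloor$, and append at most two packets that the rule ignores. Pricing those packets at zero shows that they do not decrease $\Gamma$.
\end{IEEEproof}

For a single MDS codeword the decoding size is $m$. So for MDS codes of rate at most $1/(1+\varepsilon)$, the corollary covers the entire range $d\ge k$ considered in~\cite{MS}.

\section{Further Algorithmic Considerations}

\subsection{Mixed Traffic}

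The analysis of \market\ does not need all frames to share a rule. Suppose each frame announces with its first packet a weight $w_f>0$ and a rule $v_f$, taken from a known finite list, and is worth $w_fv_f(S)$. Give the frame a $C$-good buyer for $v_f$, run on the prices divided by $w_f$. Then~\eqref{eq:good} holds for $w_fv_f$. Take $C$, $s$ and $k$ to be the maxima over the list, and $v_{\min}$ to be the least positive weighted value. The proof of Theorem~\ref{thm:upper} applies with $w_fv_f$ in place of $v$. Hence, for $d\ge(1+\varepsilon)s$, a mixture of rules and weights has the ratio of its hardest rule, up to a factor $O(\varepsilon^{-3})$.

\subsection{Implementation}

\market\ never preempts an admitted packet, and it transmits admitted packets in FIFO order. It accesses the rule only through $s$, $k$, $v_{\min}$ and the buyer. The buyers of Section~\ref{sec:game} are explicit. For an arbitrary rule we make no claim about the time needed to find or evaluate a near-optimal buyer.

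\section{Conclusions and Future Work}

For uniform slack $d\ge(1+\varepsilon)s$, the randomized competitive ratio is determined, up to a factor depending on $\varepsilon$, by how well one frame can buy its packets online. In that range further slack changes the worst-case ratio by at most such a factor, whereas the choice of code can change it by a factor polynomial in $k$. Three questions remain open.
\begin{enumerate}
\item What is the ratio for $d=(1+o(1))s$, and what is its exact order below this threshold?
\item Is there a similar characterization when packets have different slacks?
\item Must every binary linear code of constant rate and relative distance have $\Gamma=\Omega(\sqrt{bk})$ for large $b$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{MS} M. Markovitch and G. Scalosub, ``Bounded delay scheduling with packet dependencies,'' arXiv:1402.6973, 2014.
\bibitem{KPS} A. Kesselman, B. Patt-Shamir, and G. Scalosub, ``Competitive buffer management with packet dependencies,'' \emph{Theor. Comput. Sci.}, vol. 489--490, 2013.
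\bibitem{KKM} J. Kawahara, K. M. Kobayashi, and S. Miyazaki, ``Better bounds for online $k$-frame throughput maximization in network switches,'' arXiv:1309.4919, 2013.
\bibitem{SML} G. Scalosub, P. Marbach, and J. Liebeherr, ``Buffer management for aggregated streaming data with packet dependencies,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 24, 2013.
\bibitem{Emek} Y. Emek, M. M. Halld\'orsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz, ``Online set packing,'' \emph{SIAM J. Comput.}, vol. 41, pp. 728--746, 2012.
\bibitem{Fra} P. Fraigniaud, M. M. Halld\'orsson, B. Patt-Shamir, D. Rawitz, and A. Ros\'en, ``Shrinking maxima, decreasing costs: New online packing and covering problems,'' \emph{Algorithmica}, vol. 74, 2016.
\bibitem{MPR1} Y. Mansour, B. Patt-Shamir, and D. Rawitz, ``Overflow management with multipart packets,'' \emph{Computer Networks}, vol. 56, 2012.
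\bibitem{MPR2} Y. Mansour, B. Patt-Shamir, and D. Rawitz, ``Competitive router scheduling with structured data,'' \emph{Theor. Comput. Sci.}, vol. 530, 2014.
\bibitem{BN} N. Buchbinder and J. Naor, ``The design of competitive online algorithms via a primal-dual approach,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 3, 2009.
\bibitem{DJ} N. R. Devanur and K. Jain, ``Online matching with concave returns,'' in \emph{Proc. STOC}, 2012.
\bibitem{HK} Z. Huang and A. Kim, ``Welfare maximization with production costs: A primal dual approach,'' arXiv:1411.4384, 2014.
\bibitem{Alaei} S. Alaei, ``Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers,'' \emph{SIAM J. Comput.}, vol. 43, pp. 930--972, 2014.
\bibitem{SK} R. Singh and P. R. Kumar, ``Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links,'' arXiv:1606.01608, 2016.
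\bibitem{CQT} C. Chekuri, K. Quanrud, and M. R. Torres, ``$\ell_1$-sparsity approximation bounds for packing integer programs,'' in \emph{Proc. IPCO}, 2019.
\bibitem{BFL} Y. Bartal, A. Fiat, and S. Leonardi, ``Lower bounds for on-line graph problems with application to on-line circuit and optical routing,'' \emph{SIAM J. Comput.}, vol. 36, 2006.
\bibitem{LLN} B. Lehmann, D. Lehmann, and N. Nisan, ``Combinatorial auctions with decreasing marginal utilities,'' \emph{Games Econ. Behav.}, vol. 55, 2006.
\bibitem{Top} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, 1978.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
\end{thebibliography}

\end{document}
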